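# An Eckart–Young Theorem for Multi-scale Low Rank Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-scale low rank decomposition writes a matrix as a sum of $L$ components, each of which is block-wise low rank at its own scale. Its known guarantees require incoherent components. We give a guarantee for every matrix when the blocks are nested sets of rows. Given rank budgets $k_1,\dots,k_L$, a polynomial number of block-wise singular value decompositions produces a decomposition within these budgets. Up to a factor $1+\epsilon$ and an exponentially small floor, its error is at most that of every decomposition whose ranks satisfy $\sum_i r_i/k_i\le1$. Hence $L$ times the ranks always suffice. Under the Unique Games Conjecture, fewer than $(L+2)/4$ times the ranks do not suffice in polynomial time, even if the error may grow by a polynomial factor. When no residual is allowed, we show that weighted multi-scale rank minimization can be solved exactly in polynomial time. By contrast, the nuclear norm relaxation can inflate the rank at every scale by a factor proportional to the number of columns.

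## I. Introduction

Low rank modeling rests on a guarantee that needs no assumptions: the truncated singular value decomposition (SVD) is the best low rank approximation of every matrix [1]. Real data, however, are often correlated over regions of many sizes. Ong and Lustig [2] captured this by writing a matrix as a sum of $L$ components, each of low rank on the blocks of its own partition. They formulated the problem of minimizing the block ranks, set it aside as combinatorial, and minimized block-wise nuclear norms in its place. Their analysis needs components that are incoherent or not spiky. It leaves open the question that the SVD settles for one scale: if a matrix has a compact multi-scale approximation, can one be found?

In this paper, we answer this question for *one-sided* partitions, whose blocks are nested sets of rows. They form one of the two families in [2], and are used there for face images and age groups. Our main result (Theorem V.1) matches the best error at ranks $r_1,\dots,r_L$ using ranks $Lr_1,\dots,Lr_L$. Nothing is assumed about coherence, conditioning, noise or block sizes. Under the Unique Games Conjecture, the factor $L$ is optimal to within a factor of four (Theorem VII.1).

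The algorithm, described in Section VI, uses the same block-wise SVDs as [2]. Instead of subtracting the thresholded part of a block, it stores the thresholding as a matrix that multiplies the data. This matrix can act from either side. Applying the finer scales on the left and the coarser scales on the right gives an iteration that decreases a single potential and certifies its own output.

Section III shows that the convex program of [2] has no comparable guarantee. Section IV solves the exact rank minimization problem, which shows that the hardness in Section VII comes from allowing a residual.

### Related work

The analysis in [2] extends work on low rank + sparse decomposition [3], [4], [5]. With two scales, the one-sided model includes outlier pursuit [6] and the joint and individual variation model [7]. Uniqueness for related linked factorizations is studied in [8].

The closest worst-case results treat two scales, with single rows as the fine blocks. For target rank $r$ and $m$ outlying rows, Bhaskara and Kumar [9] obtain error factor $1+\epsilon$ with $(1+\delta)m$ outliers and rank $O(r\epsilon^{-6}(\log(M/m)+1/\delta))$. Hardt and Moitra [10] give algorithms and hardness for the noiseless version. Our subject is an arbitrary number of scales with arbitrary blocks. Among other hierarchical formats, multilevel low rank matrices are fitted by local methods [11], and hierarchically semi-separable matrices admit quasi-optimal approximation [12].

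Our iteration draws on several earlier ideas. Alternating rescaling with a determinant potential comes from operator scaling [13], including its variant with inequality constraints [14]. For two scales and single rows, the fixed point is a row reweighting of the kind used for leverage scores [15], [16]. Log-determinants are a classical surrogate for rank [17], and back-and-forth sweeps are standard for tensor trains [18]. Theorem IV.1 is a short reduction to the quiver algorithm of Iwamasa, Oki and Soma [19]. Chindris and Kline [20] used quivers for robust subspace recovery. Our lower bound starts from a theorem of Svensson [21] and is modeled on length-bounded cut problems [22].

## II. Multi-scale Low Rank Modeling on One-sided Partitions

Let $Y$ be a real $M\times N$ matrix. Let $P_1,\dots,P_L$ be partitions of its rows, each refining the next. For a block $b$, the matrix $R_b(X)$ consists of the rows of $X$ in $b$. We write $\|\cdot\|$ for the Frobenius norm and, following [2], put

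$$\operatorname{rank}_i(X)=\sum_{b\in P_i}\operatorname{rank}R_b(X),\qquad \|X\|_{(i)}=\sum_{b\in P_i}\|R_b(X)\|_{\rm nuc},\qquad \|X\|_{(i)}^*=\max_{b\in P_i}\|R_b(X)\|_{\rm msv}.$$

Here "nuc" and "msv" denote the nuclear and spectral norms. A *decomposition* is a tuple $X=(X_1,\dots,X_L)$. Its *ranks* are the numbers $\operatorname{rank}_i(X_i)$, and its *error* is $\|Y-\sum_iX_i\|^2$.

The individual components are generally not identifiable in this model. Suppose that $X_i$ is nonzero on a block $c$ and a coarser component $X_j$ is nonzero on a block $b\supseteq c$. Take $u$ in the column space of $R_c(X_i)$ and $v$ in the row space of $R_b(X_j)$. Then $uv^\top$ can be moved from one component to the other without raising either rank. The two tangent spaces intersect, so the incoherence hypothesis of [2, Theorem V.1] fails. We therefore judge a decomposition by its ranks and its error.

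A subspace of $\mathbb R^M$ *splits at scale $i$* if it is a direct sum of subspaces supported on the blocks of $P_i$. A *flag* is a chain $0=S_0\subseteq S_1\subseteq\dots\subseteq S_L$ in which $S_i$ splits at scale $i$. We write $\Pi_S$ for an orthogonal projection and $\Pi_S^\perp=I-\Pi_S$. Flags and decompositions correspond as follows.

* Given a decomposition, let $S_i$ be the sum of the block column spaces of $X_1,\dots,X_i$. Then $\dim S_i-\dim S_{i-1}\le\operatorname{rank}_i(X_i)$, and $S_L$ contains the columns of $\sum_iX_i$.
* Given a flag, let $X_i=(\Pi_{S_i}-\Pi_{S_{i-1}})Y$. Then $\operatorname{rank}_i(X_i)\le\dim S_i-\dim S_{i-1}$, and the residual is $\Pi_{S_L}^\perp Y$.

Flags form a compact set, so the minima below are attained.

## III. Problem Formulation and Failure of the Convex Relaxation

We consider three forms of the problem. The exact form is the rank minimization of [2, Section III], with weights:

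$$\text{minimize}\ \sum_i w_i\operatorname{rank}_i(X_i)\quad\text{subject to}\quad Y=\sum_iX_i. \tag{1}$$

The budgeted form asks for the best approximation at given ranks:

$$E(r)=\min\Big\{\big\|Y-\textstyle\sum_iX_i\big\|^2:\ \operatorname{rank}_i(X_i)\le r_i\text{ for all }i\Big\}. \tag{2}$$

The penalized form, with thresholds $\lambda_i>0$, minimizes

$$F(X)=\big\|Y-\textstyle\sum_iX_i\big\|^2+\sum_i\lambda_i^2\operatorname{rank}_i(X_i). \tag{3}$$

The convex program of [2] minimizes $\sum_i\lambda_i\|X_i\|_{(i)}$ subject to $Y=\sum_iX_i$. It can miss a compact decomposition at all scales at once.

**Proposition III.1.** *Let $P_1$ consist of single rows and $P_2$ of one block. Suppose that $N+2\le\lambda_2^2/\lambda_1^2\le M/N-2$. Some matrix $Y$ has an exact decomposition with ranks at most $(3N,1)$, while the unique minimizer of the convex program has ranks at least $(N^2,N)$.*

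The parameters recommended in [2] satisfy this hypothesis when $M=2N^2$ and $N$ is large, since they give $\lambda_2^2/\lambda_1^2=2N-\Theta(\sqrt{N\log N})$. The proof is in Appendix A.

## IV. Theoretical Analysis for Exact Decomposition

On one-sided partitions, problem (1) needs no relaxation.

**Theorem IV.1.** *For rational $Y$ and positive integer weights $w_i$, a minimizer of (1) can be found deterministically in time polynomial in the input size and $\max_iw_i$.*

The proof, in Appendix A, is algebraic and does not tolerate a perturbation of $Y$. The rest of the paper treats data that fit the model only approximately.

## V. Theoretical Analysis for Approximate Decomposition

As in the classical theorem, we work in real arithmetic and count exact SVDs. A *cycle* of our algorithm computes at most two SVDs for each block. The following theorem is our main result.

**Theorem V.1.** *Let $Y$ be any matrix, let $k_1,\dots,k_L$ be positive integers, and let $\epsilon,\tau\in(0,1)$. In a number of cycles polynomial in $M$, $L$, $1/\epsilon$ and $\log(1/\tau)$, the algorithm of Section VI finds a decomposition $\hat X$ with $\operatorname{rank}_i(\hat X_i)\le k_i$ for all $i$ and*

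$$\big\|Y-\textstyle\sum_i\hat X_i\big\|^2\le\max\big\{(1+\epsilon)E(r),\ \tau\|Y\|^2\big\}\quad\text{for every $r$ with}\quad\displaystyle\sum_{i=1}^L\frac{r_i}{k_i}\le1 .$$

*If $\sum_ir_i/k_i\le1-\epsilon$, the factor $1+\epsilon$ can be omitted.*

In particular, one may take $k_i=Lr_i$. The algorithm is not told $r$, and one output serves all admissible $r$.

For the penalized form, the number of cycles has no explicit dependence on the dimensions.

**Theorem V.2.** *Let $Y$ be any matrix, let $\epsilon\in(0,1)$, and put $\ell=1+\log\max\{1,\|Y\|^2/\lambda_{\min}^2\}$. In $O(L^2\ell^2/\epsilon^2)$ cycles, the algorithm finds $\hat X$ with*

$$\big\|Y-\textstyle\sum_i\hat X_i\big\|^2+\displaystyle\max_i\ \lambda_i^2\operatorname{rank}_i(\hat X_i)\ \le\ (1+\epsilon)\min_XF(X). \tag{4}$$

*Consequently, $F(\hat X)\le(1+\epsilon)L\min_XF(X)$.*

This gives a fast alternative to Theorem V.1 at a constant loss. If $\sum_ir_i/k_i\le1/2$, take $\epsilon=1/2$ and $\lambda_i^2=t/k_i$. Every $t>6E(r)$ then yields ranks at most $k_i$ and error at most $t$, so a doubling search over $t$ suffices.

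Theorem V.2 also gives a noise bound in the form of [2, Section VI], with no spikiness constraint. It concerns the sum of the components.

**Corollary V.3.** *Let $Y=\sum_iX_i+Z$ and $\lambda_i\ge2\sqrt L\,\|Z\|_{(i)}^*$ for all $i$. With $\epsilon=1/(2M)$, the output of Theorem V.2 satisfies*

$$\big\|\textstyle\sum_i(\hat X_i-X_i)\big\|^2+\displaystyle\max_i\lambda_i^2\operatorname{rank}_i(\hat X_i)\le4\sum_i\lambda_i^2\operatorname{rank}_i(X_i)+\lambda_{\min}^2 .$$

The proofs are in Appendix B.

## VI. An Iterative Algorithm by Singular Value Clipping

For $L=1$ the block-wise SVD solves (2) and (3), so we assume $L\ge2$ and $Y\ne0$.

For a matrix $Z$ with singular triples $(\sigma_l,u_l,v_l)$, define the *clipping matrices* at level $\lambda$ by

$$A=I-\sum_{\sigma_l>\lambda}\Big(1-\frac\lambda{\sigma_l}\Big)u_lu_l^\top,\qquad B=I-\sum_{\sigma_l>\lambda}\Big(1-\frac\lambda{\sigma_l}\Big)v_lv_l^\top .$$

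Both are positive definite contractions, and $\det A=\det B$. The matrix $AZ=ZB$ has singular values $\min(\sigma_l,\lambda)$. It is what remains of $Z$ after its soft-thresholded part is removed.

The algorithm stores a pair $A_b,B_b$ for each block of each scale, and a matrix $Q$. Initially $A_b=I$, $B_b=I$ and $Q=Y$. Let $A_i$ be the block diagonal matrix formed from the $A_b$ with $b\in P_i$. For $b\in P_i$ and $j>i$, let $b_j$ be the block of $P_j$ that contains $b$. The *update at scale $i$* performs the following steps for each $b\in P_i$:

$$\boxed{\begin{aligned}Z_b&\leftarrow R_b(A_{i-1}\cdots A_1Y)\,B_{b_L}B_{b_{L-1}}\cdots B_{b_{i+1}}\\ A_b,B_b&\leftarrow\text{the clipping matrices of }Z_b\text{ at level }\lambda_i\\ R_b(Q)&\leftarrow A_bZ_b=Z_bB_b\end{aligned}} \tag{5}$$

A *cycle* performs the updates at scales $L-1,L-2,\dots,1,2,\dots,L$. Its *drift* $D$ is the sum of the Frobenius norms of the $2L-2$ changes to $Q$. Let $Q_1,\dots,Q_L$ be the values of $Q$ after its last $L$ updates. Let $U_i$ be the range of $I-A_i$ at the end of the cycle. The *output of the cycle* is the decomposition given by the flag $S_i=U_1+\dots+U_i$.

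**Fixed thresholds (Theorem V.2).** Return the output of the first cycle with $D\le\epsilon\|Q_1\|/8$.

**Fixed budgets (Theorem V.1).** If some $k_i\ge M$, return $\hat X_i=Y$ with the other components zero. Otherwise run cycle $n=0,1,\dots$ with thresholds

$$\lambda_i^2=t_n/k_i,\qquad t_n=(1-\eta)^nM\|Y\|^2,$$

where the step $\eta$ is given in (8). Stop at the first of the following events.

1. Cycle $n+1$ has $\dim U_i>k_i$ for some $i$. Go back to cycle $n$. Enlarge that $U_i$ to dimension $k_i$ by adding the leading remaining left singular vectors among the blocks of $Q_i$. Return the resulting output.
2. Cycle $n$ respects all budgets and $t_n\le\tau\|Y\|^2/M$. Return its output.

## VII. Computational Complexity

The growth of the ranks with $L$ is not an artifact of the algorithm. We assume the Unique Games Conjecture [23] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Theorem VII.1.** *Fix $L\ge3$, $1\le\alpha<(L+2)/4$ and $c>0$. Under these assumptions, no randomized polynomial-time algorithm solves either of the following tasks for all integer matrices and all one-sided partitions with $L$ scales.*

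*(a) Given $r$, find a decomposition with ranks at most $\alpha r_i$ and error at most $(MN)^c(E(r)+1)$.*

*(b) Given the numbers $\lambda_i^2$, find a decomposition with $F(\hat X)\le\alpha\min_XF(X)$.*

Thus the best achievable factor is $\Theta(L)$ for both (2) and (3), whereas it is $1$ for (1). The proof is in Appendix C.

## VIII. Discussion

We have determined, up to a factor of four, the cost in rank of approximating an arbitrary matrix on $L$ one-sided scales. The results also apply to blocks that lie off the grid, which is the concern behind cycle spinning in [2]. If rows are pixels and blocks are $d$-dimensional cubes, a shifted cube meets at most $2^d$ grid cubes of the same size. So the theorems compete with arbitrary shifted and overlapping blocks, at a further factor $2^d$ in the ranks.

The content of the theorems is the control of each scale separately. If only the parameter count $\sum_b(|b|+N)\operatorname{rank}R_b(X_i)$ matters, a scale of nearly square blocks is already within a constant factor of the best, by merging smaller blocks and splitting larger ones.

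The proof does not extend to partitions that divide both rows and columns. It uses the fact that an already clipped matrix $Y$ satisfies $\min F=\|Y\|^2$. With single entries as fine blocks, $\lambda_1=1$ and $\lambda_2=\sqrt N$, the Walsh–Hadamard matrix violates this by a polynomial factor, because it is not rigid [24].

Separate budgets for individual blocks, missing entries, and the exact constant in Theorem VII.1 remain open. We have not optimized the polynomial in Theorem V.1, analyzed rounding errors, or run experiments.

## Appendix A. Proofs of Proposition III.1 and Theorem IV.1

*Proof of Proposition III.1.* Normalize $\lambda_1=1$, and put $t=\lambda_2^2$ and $s=\lfloor t\rfloor-1\ge N$. Let $W=\operatorname{diag}(K^2,K^4,\dots,K^{2N})$ and $v=(K,K^2,\dots,K^N)^\top$. For $j\le N$, let $q_j$ be the unit vector along $(W+K^{2j}I)^{-1}v$.

The $l$th entry of $q_j$ is proportional to $1/(K^{l-j}+K^{j-l})$, so $q_j\to e_j$ as $K\to\infty$. For large $K$, the matrix $C=tI-s\sum_jq_jq_j^\top$ therefore satisfies $0\prec C\prec3I$.

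Form $Q$ from $s$ copies of each row $q_j^\top$, three copies of each row of $(C/3)^{1/2}$, and zero rows. Then $Q^\top Q=tI$. The $3N$ rows coming from $C$ have norm below one and span $\mathbb R^N$. Let $D$ be diagonal, equal to $K^{2j}$ on the copies of $q_j^\top$ and zero elsewhere. Put $Y=DQ+QW$. All but $3N$ rows of $Y$ are multiples of $v^\top$, which gives ranks at most $(3N,1)$.

Every exact decomposition satisfies $\|X_1\|_{(1)}+\sqrt t\,\|X_2\|_{\rm nuc}\ge\langle Q,Y\rangle$. Equality holds exactly when $X_2=QW'$ with $W'\succeq0$, and $X_1=D'Q$ with $D'\succeq0$ diagonal and supported on the unit rows of $Q$. The pair $(DQ,QW)$ has this form. For any other such pair, the rows coming from $C$ force $W'=W$. So the minimizer is unique, and its ranks are $(Ns,N)$. ∎

*Proof of Theorem IV.1.* We use the following result [19, Theorem 3.5]. Attach a complex vector space and an integer weight to each vertex of a directed acyclic graph, and a rational matrix to each arc. A subrepresentation chooses a subspace at each vertex, so that every arc maps the subspace at its tail into the subspace at its head. Among the subrepresentations that maximize the weighted sum of dimensions, there is a unique minimal one. It can be computed deterministically in time polynomial in the input size, the dimensions and the absolute values of the weights.

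Take a vertex with space $\mathbb C^b$ and weight $w_{i+1}-w_i$ for each $b\in P_i$, where $w_{L+1}=0$. Join each block to its parent by the inclusion map. Add a source with space $\mathbb C$ and weight $K=w_1M+1$. For each $b\in P_L$ and each column $y$ of $R_b(Y)$, add an arc from the source to $b$ with map $1\mapsto y$. An isolated vertex can be added to make the total weight zero, without affecting the other choices.

A subrepresentation is a complex flag together with a choice at the source. If the source is excluded, its value is at most zero. If the source is included, then $S_L$ contains the columns of $Y$, and the value is

$$K-\sum_iw_i(\dim S_i-\dim S_{i-1}).$$

The flag $S_1=\dots=S_L=\mathbb C^M$ has value one, so every maximizer includes the source. The minimal maximizer is unique, hence fixed by every field automorphism of $\mathbb C$, hence rational. By Section II, its flag gives a minimizer of (1). ∎

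## Appendix B. Proofs of Theorems V.1 and V.2

Everything rests on three properties of one clipping step.

**Lemma B.1.** *Let $A$ be the left clipping matrix of $Z$ at level $\lambda$, and let $Q=AZ$.*

*(i) For every symmetric $A'$ with $0\prec A'\preceq I$,*
$$\|A'Z\|^2-2\lambda^2\log\det A'\ \ge\ \|Q\|^2-2\lambda^2\log\det A+\|A'Z-Q\|^2 .$$

*(ii) For all subspaces $T\subseteq T'$,*
$$\|\Pi_T^\perp Q\|^2\le\|\Pi_{AT'}^\perp Q\|^2+\lambda^2(\dim T'-\dim T).$$

*(iii) For all positive definite $H,H'$ with $AH'A\preceq H$,*
$$\operatorname{tr}\big(Q^\top(\log H'-\log H)Q\big)\ge\lambda^2\log(\det H'/\det H).$$

*Proof.* Put $W=\lambda^2I-QQ^\top$. Then $W\succeq0$. Also $AW=WA=W$, because $W$ vanishes on the clipped directions.

(i) We have $ZQ^\top=A^{-1}QQ^\top=\lambda^2A^{-1}-W$. Hence

$$\|A'Z\|^2-\|Q\|^2-\|A'Z-Q\|^2=2\lambda^2\operatorname{tr}\big(A^{-1}(A'-A)\big)+2\operatorname{tr}\big((I-A')W\big).$$

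The last term is nonnegative. By concavity, $\operatorname{tr}(A^{-1}(A'-A))\ge\log\det A'-\log\det A$.

(ii) The matrix $A\Pi_TA$ is a positive semidefinite contraction with range in $AT'$. So $A\Pi_TA\preceq\Pi_{AT'}$, and $\operatorname{tr}(\Pi_TW)\le\operatorname{tr}(\Pi_{AT'}W)$. Now apply $\|\Pi_SQ\|^2=\lambda^2\dim S-\operatorname{tr}(\Pi_SW)$ to $S=T$ and to $S=AT'$.

(iii) For $s\ge0$,

$$(H'+sI)^{-1}=A(AH'A+sA^2)^{-1}A\succeq A(H+sI)^{-1}A .$$

Take the trace against $W$, and use $\log x=\int_0^\infty\big((1+s)^{-1}-(x+s)^{-1}\big)ds$. This gives $\operatorname{tr}(W\log H')\le\operatorname{tr}(W\log H)$, which is the claim. ∎

Define the potential

$$\Phi=\|Q\|^2-2\sum_i\lambda_i^2\log\det A_i .$$

At the end of a cycle, $Q=Q_L=A_L\cdots A_1Y$. There $\Phi$ is a function $\Phi(A)$ of the tuple $A=(A_1,\dots,A_L)$.

Suppose that all thresholds used satisfy $\lambda_i^2\ge e^{-\ell}\|Y\|^2$. Let $\mathcal A$ be the set of tuples in which $A_i$ is symmetric, block diagonal for $P_i$, and satisfies $e^{-\ell/2}I\preceq A_i\preceq I$. All iterates lie in $\mathcal A$, since $\|Z_b\|\le\|Y\|$. Directly from (5), we also have

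$$\|Q_i\|^2\le M\lambda_i^2,\qquad\|\Pi_{U}Q_i\|^2=\lambda_i^2\dim U\quad\text{for every }U\subseteq U_i\text{ that splits at scale }i. \tag{6}$$

**Proposition B.2.** *Every cycle has the following properties.*

*(a) It decreases $\Phi$ by at least $D^2/(2L)$.*

*(b) For every decomposition $X$, we have $\|Q_1\|\le\sqrt{F(X)}+D$.*

*(c) Let $U_i'\supseteq U_i$ split at scale $i$, and let $\hat X$ come from the flag $S_i=U_1'+\dots+U_i'$. Then, for every $i$, we have $\operatorname{rank}_i(\hat X_i)\le\dim U_i'$ and*
$$\big\|Y-\textstyle\sum_j\hat X_j\big\|^2+\|\Pi_{U_i'}Q_i\|^2\le(\|Q_1\|+D)^2 .$$

*(d) Its final tuple satisfies $\Phi(A)\le\min_{\mathcal A}\Phi+2L\ell D\max_i\|Q_i\|$.*

*Proof.* (a) Consider an update at scale $i$ and a block $b\in P_i$. If the previous update was at scale $i+1$, then the form $Z_{b_{i+1}}B_{b_{i+1}}$ in (5) gives $R_b(Q^{\rm old})=A_b^{\rm old}Z_b$. This identity also holds at initialization. If the previous update was at scale $i-1$, then the form $A_cZ_c$ for the children $c$ of $b$ gives $R_b(Q^{\rm old})=Z_bB_b^{\rm old}$.

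Apply Lemma B.1(i) to $Z_b$ in the first case and to $Z_b^\top$ in the second, using $\det A_b=\det B_b$. The update lowers $\Phi$ by at least $\|Q^{\rm new}-Q^{\rm old}\|^2$. Sum over the cycle and apply Cauchy–Schwarz.

(b) Let $(S_i)$ be the flag of $X$. Put $T_i=A_i\cdots A_1S_i$ and $\phi_i=\|\Pi_{T_i}^\perp Q_i\|$. The subspaces $T_{i-1}\subseteq A_{i-1}\cdots A_1S_i$ both split at scale $i$. Applying Lemma B.1(ii) to each block gives

$$\|\Pi_{T_{i-1}}^\perp Q_i\|^2\le\phi_i^2+\lambda_i^2\operatorname{rank}_i(X_i).$$

For $i=1$, the left side is $\|Q_1\|^2$. For $i\ge2$, it follows that

$$\phi_{i-1}\le\sqrt{\phi_i^2+\lambda_i^2\operatorname{rank}_i(X_i)}+\|Q_i-Q_{i-1}\| .$$

The space $T_L$ contains the columns of $A_L\cdots A_1\sum_iX_i$, and the $A_i$ are contractions. Hence $\phi_L\le\|Y-\sum_iX_i\|$. Chain these bounds using $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$ for $x,y,z\ge0$.

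(c) The rank bound follows from Section II. The columns of

$$Y-Q_L=\sum_i(I-A_i)A_{i-1}\cdots A_1Y$$

lie in $S_L$. So the error equals $\|\Pi_{S_L}^\perp Q_L\|^2$, which is at most $\|\Pi_{U_i'}^\perp Q_L\|^2$. The left side in (c) is therefore at most

$$\big\|\Pi_{U_i'}^\perp Q_L+\Pi_{U_i'}Q_i\big\|^2\le(\|Q_i\|+\|Q_L-Q_i\|)^2\le(\|Q_1\|+D)^2 .$$

(d) Let $A'\in\mathcal A$. Put $G_0=I$, $G_i=A_i'G_{i-1}A_i^{-1}$ and $H_i=G_i^\top G_i$. Both $H_{i-1}$ and $H_i$ are block diagonal for $P_i$, and $A_iH_iA_i\preceq H_{i-1}$. Applying Lemma B.1(iii) to each block gives

$$\operatorname{tr}\big(Q_i^\top(\log H_i-\log H_{i-1})Q_i\big)\ge2\lambda_i^2(\log\det A_i'-\log\det A_i).$$

We have $\|\log H_{i-1}\|_{\rm msv}\le L\ell$. So, for $i\ge2$, replacing $Q_i$ by $Q_{i-1}$ in the term containing $H_{i-1}$ changes it by at most $2L\ell\|Q_i-Q_{i-1}\|\max_j\|Q_j\|$. The sum over $i$ then telescopes:

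$$\operatorname{tr}\big(Q_L^\top(\log H_L)Q_L\big)\ge2\sum_i\lambda_i^2(\log\det A_i'-\log\det A_i)-2L\ell D\max_j\|Q_j\| .$$

Finally, $\log H_L\preceq H_L-I$ and $G_LQ_L=A_L'\cdots A_1'Y$. So the left side is at most $\|A_L'\cdots A_1'Y\|^2-\|Q_L\|^2$. Rearranging gives (d). ∎

*Proof of Theorem V.2.* At termination, (b) gives $(1-\epsilon/8)\|Q_1\|\le\sqrt{\min F}$. By (c) and (6), the left side of (4) is at most $(1+\epsilon/8)^2\|Q_1\|^2$. Since $(8+\epsilon)^2/(8-\epsilon)^2\le1+\epsilon$, this proves (4).

It remains to count cycles. We have $-2\log\det A_i\le\ell\dim U_i$, so (6) shows that each cycle ends with

$$\Phi\le(1+L\ell)(\|Q_1\|+D)^2 .$$

If the cycle does not stop, then $\|Q_1\|+D\le9D/\epsilon$. By (a), it then divides $\Phi$ by at least $1+\Omega(\epsilon^2/(L^2\ell))$.

Initially $\Phi=\|Y\|^2$. The least singular value of $A_L\cdots A_1$ is at least its determinant, so every cycle ends with $\Phi\ge\|Y\|^2\exp(-\Phi/\lambda_{\min}^2)$. Thus $\Phi\ge\min\{\lambda_{\min}^2,\|Y\|^2/e\}\ge e^{-\ell}\|Y\|^2$. The bound on the number of cycles follows. ∎

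*Proof of Corollary V.3.* Put $\Delta=\sum_i(\hat X_i-X_i)$, $a=\max_i\lambda_i^2\operatorname{rank}_i(\hat X_i)$ and $c=\sum_i\lambda_i^2\operatorname{rank}_i(X_i)$. By (4),

$$\|\Delta\|^2+a\le2\langle Z,\Delta\rangle+\epsilon\|Z\|^2+(1+\epsilon)c. \tag{7}$$

Let $(S_i)$ be the flag of $\hat X-X$. Then

$$\|\Pi_{S_L}Z\|^2\le\sum_i(\dim S_i-\dim S_{i-1})\frac{\lambda_i^2}{4L}\le\frac{a+c}4 .$$

Hence $2\langle Z,\Delta\rangle\le\frac12(\|\Delta\|^2+a+c)$. Substitute this into (7), and use $\|Z\|^2\le M\lambda_{\min}^2$. ∎

*Proof of Theorem V.1.* We may assume $k_i<M$ for all $i$. Set

$$\ell=1+\log\frac{2M^2}\tau,\qquad\beta=\frac\epsilon{44M^{3/2}},\qquad\gamma=\frac{\beta^2}{4L},\qquad\eta=\frac{\gamma^2}{32L^4M^2\ell^3}. \tag{8}$$

All thresholds satisfy $\lambda_i^2\ge e^{-\ell}\|Y\|^2$, and there are $O(\ell/\eta)$ cycles.

*Step 1: every cycle has drift $D_n\le\beta\sqrt{t_n}$.* Use the thresholds of cycle $n$ to define $\Phi$. Let $t_n\bar g_n$ and $t_ng_n$ be the values of $\Phi-\min_{\mathcal A}\Phi$ before and after that cycle. Parts (a) and (d), together with (6), give

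$$D_n^2\le2Lt_n(\bar g_n-g_n),\qquad g_n^2\le C(\bar g_n-g_n),\qquad\text{where }C=8L^3\ell^2M .$$

Cycle $0$ clips nothing, so $D_0=g_0=0$. On $\mathcal A$, the coefficient of $t$ in $\Phi$ lies in $[0,LM\ell]$. Hence, if $g_{n-1}\le\gamma$, then

$$\bar g_n\le\frac{g_{n-1}+\eta LM\ell}{1-\eta}\le\gamma+4\eta LM\ell=\gamma+\frac{\gamma^2}C .$$

It follows that $g_n+g_n^2/C\le\gamma+\gamma^2/C$, so $g_n\le\gamma$. By induction this holds for all $n$. Then $\bar g_n\le2\gamma$ and $D_n^2\le4L\gamma t_n=\beta^2t_n$.

*Step 2: the certificate.* Fix $r$ with $\theta=\sum_ir_i/k_i\le1$. In a cycle with parameter $t$, a minimizer of (2) has $F\le E(r)+\theta t$. Part (b) gives $(\|Q_1\|-D)^2\le E(r)+\theta t+D^2$. Using $\|Q_1\|^2\le Mt$ and Step 1, we obtain

$$(\|Q_1\|+D)^2\le E(r)+\theta t+5\beta\sqrt M\,t. \tag{9}$$

*Step 3: stopping.* Both stopping rules respect the budgets, by (c). Under the second rule, the error is at most $\|Q_L\|^2\le Mt_n\le\tau\|Y\|^2$.

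Under the first rule, write $t=t_n$ and mark the quantities of cycle $n+1$ with a plus. Choose $U\subseteq U_i^+$ of dimension $k_i$ that splits at scale $i$. By (6), $\|\Pi_UQ_i^+\|=\sqrt{t_{n+1}}$. By Step 1, $\|Q_i^+-Q_i\|\le2\beta\sqrt t$.

The enlarged space $U_i'$ maximizes $\|\Pi_{U'}Q_i\|$ among all $k_i$-dimensional spaces $U'$ that split at scale $i$. Therefore

$$\|\Pi_{U_i'}Q_i\|\ge\|\Pi_UQ_i\|\ge(1-3\beta)\sqrt t .$$

Now (c) and (9) bound the error by

$$E(r)-(1-\theta)t+11\beta\sqrt M\,t=E(r)-(1-\theta)t+\frac{\epsilon t}{4M}.$$

If $\theta\le1-\epsilon$, this is at most $E(r)$.

For general $\theta\le1$, apply (c), (6) and (9) to cycle $n+1$, where $\dim U_i^+\ge k_i+1$. This gives

$$\Big(1+\frac1M\Big)t_{n+1}\le E(r)+\Big(1+\frac1{2M}\Big)t_{n+1}.$$

Thus $t\le2t_{n+1}\le4ME(r)$, and the error is at most $(1+\epsilon)E(r)$. ∎

## Appendix C. Proof of Theorem VII.1

We use the following consequence of [21, Theorem 1.1]. Under the Unique Games Conjecture, for every integer $p\ge2$ and every $\delta>0$, it is NP-hard to distinguish two cases for a directed acyclic graph on $n$ vertices.

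* **Yes:** a set $C$ of at most $(1/p+\delta)n$ vertices meets every path with $p$ vertices.
* **No:** every set of at least $\delta n$ vertices spans an edge.

We build a matrix in which each step along a path multiplies magnitudes by $K=2^n$. Spending rank at a scale will play the role of deleting vertices.

Take $p=\lceil(L+1)/2\rceil$, so that $p(L+1-p)\ge L(L+2)/4$. Fix $\alpha'$ with $\alpha<\alpha'<(L+2)/4$. Choose a small $\delta<1/(2L)$, with $1/\delta$ an integer, such that $\kappa=\alpha'L(1/p+\delta)$ satisfies

$$\frac{\kappa}{(1-L\delta)(1-2\delta)}+L^2\delta<L+1-p. \tag{10}$$

Throughout, $n$ is large and implied constants depend only on $L$, $\delta$ and $c$.

### Construction

Put $d_j=\delta^{-1}((L+1)n/\delta)^{L-j}$ for $0\le j\le L$, and let $N=nd_0$ and $q=2N/\delta$. Note that $\delta d_{j-1}=(L+1)nd_j$.

Each node $a$ of a complete $m$-ary tree of depth $L$ receives a matrix $V_a$ with $N$ columns and at most $2N$ rows. Each row has a *type*, which is a vertex of the graph. The root receives $I_N$, with $d_0$ rows of each type. The $s$th child of a node $a$ at depth $j-1$ receives

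$$\begin{bmatrix}V_a\\K\,\Gamma_{j,s}V_a\end{bmatrix}.$$

The matrix $\Gamma_{j,s}$ creates $d_j$ new rows of each type. Its entry from an old row of type $u$ to a new row of type $v$ is uniform in $\{1,\dots,q\}$ if $u\to v$ is an edge, and zero otherwise. All entries are independent.

Let $Y$ stack the matrices of the leaves. The nodes at depth $j$ define the partition $P_{L+1-j}$.

Call $\Gamma$ *good* for a matrix $Z$ if the following holds. For every row $z$ of $\Gamma Z$, of type $v$ say, and every row $x$ of $Z$ of a type $u$ with $u\to v$,

$$\operatorname{dist}(z,W_z)\ge\tfrac12\operatorname{dist}(x,W_z),$$

where $W_z$ is the span of the other rows of $\Gamma Z$.

For a fixed $Z$, a random $\Gamma$ fails to be good with probability at most $N/q=\delta/2$. To see this, fix $z$ and condition on the other rows of $\Gamma$. Take the eligible row $x$ farthest from $W_z$, and condition on all coefficients of $z$ except that of $x$. By the triangle inequality, at most one value of the remaining coefficient violates the bound. A union bound over $z$ finishes the estimate.

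Consider all matrices $Z$ of the relevant sizes with entries in $K^{-1}\mathbb Z\cap[-K^{L+1},K^{L+1}]$. There are $\exp(O(nN^2))$ of these *grid matrices*. By Hoeffding's inequality, some $m=O(nN^2)$ ensures the following with probability at least $0.99$: for every $j$ and every grid matrix, all but $\delta m$ of the $\Gamma_{j,s}$ are good. Assume this event. The instance has polynomial size.

Define the *load* of a decomposition by

$$\Lambda(X)=\sum_{j=1}^L\frac{\operatorname{rank}_{L+1-j}(X_{L+1-j})}{nd_jm^j}.$$

**Lemma C.1.** *In the Yes case, some decomposition has every term of $\Lambda$ at most $1/p+\delta$ and has error at most $n^{O(1)}K^{2p-2}$.*

*Proof.* For a node $a$ at depth $j\ge1$, let $W_a$ be the span of its new rows with type in $C$. Then $\dim W_a\le|C|d_j$. Define $V_a'$ by the same recursion as $V_a$, except that new rows with type in $C$ are set to zero.

By induction, each row of $V_a-V_a'$ lies in the sum of the spaces $W$ along the branch to $a$. Splitting each leaf row among these spaces gives a decomposition with the required ranks. Its residual stacks the matrices $V_a'$ of the leaves.

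An entry of $V_a'$ is a sum over chains of new rows whose types form a path avoiding $C$. Such a path has at most $p-1$ vertices. So each entry is at most $p(2NqK)^{p-1}$. ∎

**Lemma C.2.** *In the No case, every decomposition with $\Lambda\le\kappa$ has error at least $n^{-O(1)}K^{2p}$.*

*Proof.* For a node $a$, let $S_a\subseteq\mathbb R^N$ be the sum of the row spaces that the decomposition uses at $a$ and at its ancestors. At the root, $S_a=0$. Put $Z_a=V_a\Pi_{S_a}^\perp$. Its entries are at most $(2NqK)^L\le K^{L+1}$ in absolute value. So it can be rounded to a grid matrix $\tilde Z_a$ with $\|Z_a-\tilde Z_a\|\le2N/K$. Call a child of $a$ good if its matrix $\Gamma$ is good for $\tilde Z_a$.

On a branch of the tree, let $\rho_j$ be the rank of the block used at depth $j$. For a uniformly random branch, $\sum_j\rho_j/(nd_j)$ has mean $\Lambda$, and all steps are good with probability at least $1-L\delta$. Hence some branch has only good steps and satisfies

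$$\sum_j\frac{\rho_j}{nd_j}\le\frac\kappa{1-L\delta}<L. \tag{11}$$

Fix this branch and index its nodes by depth. Let $Z_j^{(v)}$ consist of the rows of $Z_j$ of type $v$. Put $c_j=(\sqrt\delta/(8N))^j$. We construct integer *heights* $0\le h_j(v)\le j$ such that

$$\sigma_{\delta d_j}\big(Z_j^{(v)}\big)\ge c_jK^{h_j(v)}, \tag{12}$$

where $\sigma_l$ is the $l$th largest singular value. For $j=0$, take $h_0=0$. Now suppose that $h=h_{j-1}$ is given.

*No height is lost.* Passing from $S_{j-1}$ to $S_j$ changes the old rows by a matrix of rank at most $\rho_j$. By (11), $\delta d_j+\rho_j\le\delta d_{j-1}$. So (12) holds with $h_j(v)=h(v)$.

*The new rows are robustly independent.* Let $J$ be the set of vertices that have an in-neighbor of the same height. The vertices of a given height outside $J$ span no edge. There are at most $L$ heights, so $|J|\ge(1-L\delta)n$.

Let $z$ be a row of $\Gamma\tilde Z_{j-1}$ of type $v\in J$, and let $u\to v$ with $h(u)=h(v)$. By (12),

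$$\sigma_{\delta d_{j-1}}\big(\tilde Z_{j-1}^{(u)}\big)\ge\tfrac12c_{j-1}K^{h(v)}.$$

Since $\dim W_z<\delta d_{j-1}$, some row of type $u$ has distance at least $c_{j-1}K^{h(v)}/(2\sqrt{2N})$ from $W_z$. Because the step is good, $z$ has at least half this distance from $W_z$.

Let $\tilde G$ consist of the rows of $\Gamma\tilde Z_{j-1}$ with types $v\in J$, each divided by $K^{h(v)}$. It has at most $N$ rows, each at distance at least $c_{j-1}/(4\sqrt{2N})$ from the span of the others. Hence $\|y^\top\tilde G\|\ge c_{j-1}/(4\sqrt2N)$ for every unit vector $y$. The same matrix $G$ formed from $Z_{j-1}$ differs from $\tilde G$ by at most $n^{O(1)}/K$. Thus

$$GG^\top\succeq\big(c_{j-1}/(8N)\big)^2I .$$

*Most heights rise.* The matrix $G\Pi_{S_j}^\perp$ differs from $G$ by rank at most $\rho_j$. So there is an orthogonal projection $\Pi$ of corank at most $\rho_j$ with

$$G\Pi_{S_j}^\perp G^\top\succeq\big(c_{j-1}/(8N)\big)^2\,\Pi .$$

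Let $\Pi_{vv}$ be its $d_j\times d_j$ diagonal block of type $v$. All but $\rho_j/((1-2\delta)d_j)$ vertices of $J$ satisfy $\operatorname{tr}\Pi_{vv}\ge2\delta d_j$. For such a vertex, $\Pi_{vv}$ has at least $\delta d_j$ eigenvalues that are at least $\delta$. The new rows of $Z_j^{(v)}$ are $K^{h(v)+1}$ times the corresponding rows of $G\Pi_{S_j}^\perp$. So (12) holds with $h_j(v)=h(v)+1$. Keep the other heights unchanged.

Summing over $j$ and using (10) and (11) gives

$$\frac1n\sum_vh_L(v)\ge L(1-L\delta)-\frac\kappa{(1-L\delta)(1-2\delta)}>p-1 .$$

Some vertex therefore has height at least $p$. On the chosen leaf, all rows of $\sum_iX_i$ lie in $S_L$. So the error is at least $\|Z_L\|^2\ge c_L^2K^{2p}$. ∎

*Proof of Theorem VII.1.* For (a), take $r_{L+1-j}=\lfloor(1/p+\delta)nd_jm^j\rfloor$. In the Yes case, Lemma C.1 shows that the algorithm returns a decomposition with load at most $\kappa$ and error below $K^{2p-1}$. In the No case, Lemma C.2 shows that no such decomposition exists.

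For (b), take $\lambda_{L+1-j}^2=K^{2p-1}/(nd_jm^j)$, so that $F$ equals the error plus $K^{2p-1}\Lambda$. In the Yes case, the algorithm returns a decomposition with

$$F\le\big(\alpha L(1/p+\delta)+o(1)\big)K^{2p-1}<\kappa K^{2p-1}.$$

In the No case, every decomposition has $F>\kappa K^{2p-1}$.

Either algorithm would therefore decide an NP-hard problem in randomized polynomial time. ∎
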